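# Distance to Inconsistency in the Estimation of Probabilistic Context-free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Each iteration of expectation maximization is known to produce a consistent probabilistic context-free grammar. We determine how close the $t$-th iterate can be to an inconsistent grammar. The rules and the corpus are fixed, and we take the worst case over positive starting points with bounded expected derivation lengths and likelihood bounded away from zero. Without empty rules, the distance is at least of order $t^{-(k-1)}$, where $k$ is the size of the largest strongly connected component of the unary rules, and this exponent is optimal. With empty rules, the distance can be doubly exponentially small in $t$, and the distance to a grammar that loses at least half of its probability mass can be exponentially small. We prove that these orders of decay cannot be exceeded.

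## 1 Introduction

A probabilistic context-free grammar is consistent if its finite derivations have total probability one. The property does not follow from the normalization of the rule probabilities, and an arbitrarily small change of these probabilities may destroy it. For a grammar estimated from data, one therefore wants to know both whether it is consistent and by what margin.

The first question has been settled. Consistency was proved in (Chaudhuri et al., 1983) for estimation from parse trees. For expectation maximization (EM) on unannotated sentences, it was proved in (Sánchez and Benedí, 1997) and (Chi and Geman, 1998), under restrictions on the rules. These restrictions were removed in (Nederhof and Satta, 2006), which admits unary and empty rules, and hence infinite ambiguity.

The closest work on the second question is (Chi, 1999), where grammars estimated by weighted relative frequency are shown to be subcritical, and (Etessami et al., 2013), where EM iterates are shown to be noncritical for general grammars. Each iterate thus has some positive margin. These results do not say how the margin depends on the number of iterations, and we know of no published bound of this kind. The convergence theory of (Wu, 1983) does not help, as it needs a continuous likelihood, and continuity can fail under infinite ambiguity. For the related hidden Markov models with silent loops, (Bernemann et al., 2022) establishes that EM does not decrease the likelihood.

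In this paper we determine how far the theorem of Nederhof and Satta can be strengthened in this direction. For a fixed grammar and corpus, the worst-case margins after $t$ iterations are as follows. Here $k$ is the size of the largest strongly connected component of the unary rules.

| Grammar | Distance to inconsistency | Distance to losing half of the mass |
|---|---|---|
| no cycles | $\Omega(1)$ | $\Omega(1)$ |
| no empty rules, $k\ge 2$ | $\Theta(t^{-(k-1)})$ | $\Theta(t^{-(k-1)})$ |
| unrestricted | $2^{-2^{\Theta(t)}}$ | $2^{-\Theta(t)}$ |

Each entry is a guarantee for all grammars in its row. It is uniform over positive starting points with bounded expected derivation lengths and likelihood bounded away from zero. Each entry in the last two rows is attained by an explicit grammar and a corpus of one sentence. The doubly exponential rate is attained from every positive starting point, while the other examples use a starting point that depends on $t$. We also give an open set of starting points from which the expected derivation length grows exponentially forever.

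The paper is organized as follows. Section 2 defines the margins and Section 3 recalls the EM method. Section 4 proves three lemmas on derivation lengths, from which Section 5 derives the guarantees. Section 6 gives the matching examples, and Section 7 concludes.

## 2 Preliminaries

Let $G=(N,\Sigma,S,R)$ be a context-free grammar (CFG). We write $n=|N|$, and let $r\ge1$ bound the number of nonterminal occurrences in a right-hand side. A rule is **empty** if it has the form $A\to\varepsilon$, and **unary** if it has the form $A\to B$ with $B\in N$. The unary rules define a directed graph on $N$. The **unary width** of $G$ is the size of the largest strongly connected component of this graph. A **cycle** is a derivation $A\Rightarrow^+A$.

We identify left-most derivations of terminal strings with parse trees. The **length** $|d|$ of a derivation is its number of rule applications, which is the number of nonterminal nodes in the tree.

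A **probabilistic CFG** (PCFG) on $G$ is a function $p:R\to[0,1]$ with $\sum_\alpha p(A\to\alpha)=1$ for each $A$. It is **positive** if no rule has probability zero. The probability $p(d)$ is the product of the probabilities of the rule applications in $d$, and $p(w)$ is the sum of $p(d)$ over the derivations of $w$ from $S$. We let $Z(p)=\sum_w p(w)$, and call $p$ **consistent** if $Z(p)=1$.

Let $M_p(A,B)$ be the expected number of occurrences of $B$ produced by one rewriting of $A$. The vector $\ell_p=\sum_{i\ge0}M_p^i\mathbf 1$ gives the expected number of rewriting steps from each nonterminal. We write
$$\ell(p)=\ell_p(S),\qquad L(p)=\max_A\ell_p(A).$$
If $\ell_p(A)$ is finite, rewriting from $A$ terminates with probability one.

The **distance** between two PCFGs on $G$ is
$$\|p-q\|=\max_A\tfrac12\sum_\alpha|p(A\to\alpha)-q(A\to\alpha)|.$$
The two **margins** of $p$ are
$$\mu(p)=\inf_{Z(q)<1}\|p-q\|,\qquad \nu(p)=\inf_{Z(q)\le1/2}\|p-q\|,\tag{1}$$
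with $\inf\emptyset=\infty$. Note that $\mu(p)\le\nu(p)$.

**Lemma 1** *If $L(p)<\infty$, then $\mu(p)\ge1/(rL(p))$ and $\nu(p)\ge1/(2\ell(p))$.*

*Proof.* Let $\xi=\|p-q\|$. The sum of $\ell_p$ over the nonterminals of a right-hand side lies in $[0,rL(p)]$. Therefore
$$M_q\ell_p\le M_p\ell_p+\xi rL(p)\mathbf 1=\ell_p-(1-\xi rL(p))\mathbf 1.$$
If $\xi rL(p)<1$, iterating this inequality gives $\ell_q\le\ell_p/(1-\xi rL(p))$, so $q$ is consistent.

For the second claim, couple the left-most rewriting processes of $p$ and $q$ so that, as long as they agree, they choose different rules with probability at most $\xi$ per step. They ever disagree with probability at most $\xi\ell(p)$. Thus $Z(q)\ge1-\xi\ell(p)$. ■

## 3 Estimation by EM

A **corpus** $\mathcal C$ is a nonempty finite multiset of sentences generated by $G$. Let $f(w,\mathcal C)$ be the multiplicity of $w$, and let $W$ be the maximum sentence length. We assume that each rule and each nonterminal occurs in some parse of a sentence of $\mathcal C$. A **constituent** is a pair $(A,w)$ such that some node of such a parse has label $A$ and yield $w$.

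The likelihood is $p(\mathcal C)=\prod_w p(w)^{f(w,\mathcal C)}$. For positive $p$, the **posterior** assigns to each derivation $d$ of a sentence $w$ of $\mathcal C$ the probability
$$\frac{f(w,\mathcal C)}{|\mathcal C|}\cdot\frac{p(d)}{p(w)}.\tag{2}$$
Let $c(A\to\alpha)$ be the expected number of applications of $A\to\alpha$ under the posterior, and let $c(A)=\sum_\alpha c(A\to\alpha)$. These **counts** are finite if $\ell(p)<\infty$. When they are finite, one EM step produces the positive PCFG
$$\bar p(A\to\alpha)=c(A\to\alpha)/c(A).\tag{3}$$
It satisfies $\bar p(\mathcal C)\ge p(\mathcal C)$ (Dempster et al., 1977). We write $p_t$ for the result of $t$ steps from $p_0$. We call $p_0$ **$\kappa$-bounded** if it is positive, $L(p_0)\le\kappa$ and $p_0(\mathcal C)\ge1/\kappa$.

We need a balance identity of the kind used in (Chi and Geman, 1998) and (Chi, 1999). For $K\subseteq N$, an **entry** to $K$ is a node with a label in $K$ that does not have a parent with a label in $K$. Let $e_K(A)$ be the posterior expected number of entries labeled $A$. Write $c_K$ for the row vector of the counts $c(A)$ with $A\in K$, and $\bar M_K$ for the restriction of $M_{\bar p}$ to $K$. Classifying nodes by their parents, we obtain
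$$c_K=e_K+c_K\bar M_K.\tag{4}$$

For $K=N$ the only entry is the root, and iterating (4) gives $\ell(\bar p)\le\sum_Ac(A)$. Every nonterminal is reached with positive probability, so $L(\bar p)<\infty$. Hence $\bar M_K^i\to0$ for every $K$, and
$$c_K=e_K\sum_{i\ge0}\bar M_K^i,\qquad \ell(\bar p)=\sum_Ac(A).\tag{5}$$

With Lemma 1, this recovers the known fact that each iterate has a positive margin. To see that the margin may tend to zero, take
$$S\to AB,\qquad A\to B\mid\mathtt a,\qquad B\to A\mid\mathtt b,$$
and the single sentence $\mathtt{ba}$. Put $x=p(A\to B)\,p(B\to A)$. Each unary rule has count $1+2x/(1-x)$, and so receives the new probability $(1+x)/2$. From the first step on, this probability follows the recursion $s\mapsto(1+s^2)/2$, and increases to 1. Thus from every positive starting point, EM converges to a PCFG with no finite derivations of positive probability.

## 4 Derivation lengths

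Throughout this section $p$ is positive and $L(p)<\infty$. The second equation in (5) says little about derivations from a nonterminal that is rarely used. Our first lemma gives a bound that does not depend on how rare a nonterminal is.

**Lemma 2** *Let $R_0\subseteq R$ contain all rules that are not unary. Suppose that for each constituent $(A,w)$, a derivation from $A$ under $p$, conditioned on yield $w$, has on average at most $\Lambda$ applications of rules in $R_0$. Then a derivation from any nonterminal under $\bar p$ has on average at most $(1+r\Lambda)^n$ such applications.*

*Proof.* Let $b_K(B)$ be the expected number of applications of rules in $R_0$ when we rewrite from $B$ under $\bar p$ and leave all nonterminals outside $K$ unexpanded. In particular, $b_K(B)=0$ for $B\notin K$.

Let $K\ne\emptyset$. By (5), $\sum_Ae_K(A)b_K(A)$ is the posterior expected number of applications of rules in $R_0$ at nodes with labels in $K$. Each such node lies in the subtree of some entry. Given its root label, its yield and the surrounding tree, that subtree has the conditional distribution in the hypothesis. Therefore
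$$\sum_Ae_K(A)b_K(A)\le\Lambda\sum_Ae_K(A).$$
Since $e_K\neq0$, some $A\in K$ has $b_K(A)\le\Lambda$.

Now start from any $B$, and first expand only the nonterminals in $K'=K\setminus\{A\}$. If this takes $j$ applications of rules in $R_0$, then at most $1+rj$ occurrences of $A$ remain, since unary rules do not change the number of nonterminals. Thus $b_K(B)\le b_{K'}(B)+(1+rb_{K'}(B))\Lambda$, that is,
$$1+rb_K(B)\le(1+rb_{K'}(B))(1+r\Lambda).$$
Induction on $|K|$ completes the proof. ■

Next we show that conditioning on a yield increases expected length at most polynomially, however improbable the yield is.

Call a tree **reduced** if no node has a proper descendant with the same label and the same yield. In a reduced tree whose yield has length at most $W$, a path has at most $n(W+1)$ nonterminal nodes. The length of such a tree is therefore at most some constant $s$, depending only on $G$ and $W$.

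**Lemma 3** *For each constituent $(A,w)$, the expected length of a derivation from $A$ under $p$, conditioned on yield $w$, is at most $sH^s$, where $H=L(p)(1+rL(p))^2$.*

*Proof.* We first show that $\mathbb E|d|^2\le H$ for unconditioned derivations from any nonterminal. Classify ordered pairs of nonterminal nodes by their lowest common ancestor. Given the rule at a node, the subtrees of its children are independent. Hence the expected number of pairs assigned to that node is at most $(1+rL(p))^2$. The expected number of nodes is at most $L(p)$, and the bound follows.

A **$B$-context** is a tree with root $B$ in which exactly one nonterminal, also labeled $B$, is left unexpanded. We allow the context with no rule applications. Pairs of a $B$-context $h$ and a derivation from $B$ correspond to derivations $d$ from $B$ with a marked node labeled $B$, and then $1+|h|\le|d|$. Derivations from $B$ have total probability one, so
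$$\sum_hp(h)(1+|h|)\le\mathbb E|d|^2\le H.\tag{6}$$

Now take a derivation $d$ of $w$ from $A$. Choose, by some fixed convention, a lowest node with the same label and yield as the root. Remove the context above this node, keep the rule at the node, and treat the subtrees of its children recursively. The result is a reduced derivation $d_0$ of $w$, together with one context $h_i$ for each nonterminal node of $d_0$. These data determine $d$, and
$$p(d)=p(d_0)\prod_ip(h_i),\qquad |d|=\sum_i(1+|h_i|)\le s\prod_i(1+|h_i|).$$
By (6), and since $H\geq1$,
$$\sum_dp(d)|d|\le sH^s\sum_{d_0}p(d_0)\le sH^s\sum_dp(d),$$
where $d$ ranges over the derivations of $w$ from $A$ and $d_0$ over the reduced ones. ■

For unary rules a much stronger bound holds. Let $U_K(A,B)=p(A\to B)$ for $A,B\in K$, with value zero if the rule is absent. We define
$$\Gamma_K=\sum_{i\ge0}U_K^i,\qquad \tau_p(K)=\sum_{A\in K}\Gamma_K(A,A).$$
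Matrix $\Gamma_K$ is the fundamental matrix of an absorbing Markov chain (Kemeny and Snell, 1960). Its trace is also the quantity that governs the running time of the spanning tree algorithm in (Wilson, 1996).

Let $F_K(A,B)$ be the probability that this chain, started at $A$, visits $B$, with $F_K(A,A)=1$. Then
$$\Gamma_K(A,B)=F_K(A,B)\,\Gamma_K(B,B).\tag{7}$$

**Lemma 4** *For each nonempty $K\subseteq N$ there is $A\in K$ such that*
$$\tau_{\bar p}(K)\le\tau_p(K)+\tau_{\bar p}(K\setminus\{A\}).\tag{8}$$

*Proof.* A **$K$-chain** in a tree is a maximal sequence of one or more nodes with labels in $K$, each linked to the next by a unary rule. Replacing a $K$-chain by another with the same first and last labels preserves the yield. Hence, under the posterior, given these labels $A,B$ and the rest of the tree, the expected number of nodes in the chain is
$$\sum_{X\in K}\frac{\Gamma_K(A,X)\Gamma_K(X,B)}{\Gamma_K(A,B)}.$$
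The product $F_K(A,X)\Gamma_K(X,B)$ is the weight of the paths from $A$ to $B$ that visit $X$, so it is at most $\Gamma_K(A,B)$. By (7), the sum is at most $\tau_p(K)$.

Let $e(A)$ be the posterior expected number of $K$-chains that begin with $A$. We have shown that $c_K\mathbf 1\le\tau_p(K)\,e\mathbf 1$. Using bars for quantities defined by $\bar p$, we also have $c_K=e+c_K\bar U_K$, as in (4). Thus $c_K=e\bar\Gamma_K$. Since $e\ne0$, some $A\in K$ satisfies
$$\tau_p(K)\ge\sum_X\bar\Gamma_K(A,X)\ge\sum_X\bar F_K(X,A)\bar\Gamma_K(A,X).$$
The term for $X$ in the last sum is the weight of the paths from $X$ to $X$ that visit $A$. The sum therefore equals $\tau_{\bar p}(K)-\tau_{\bar p}(K\setminus\{A\})$. ■

## 5 Margins

We can now prove the guarantees stated in Section 1.

**Theorem 1** *For each $G$, $\mathcal C$ and $\kappa$ there is a constant $C$ such that the following hold for all $\kappa$-bounded $p_0$ and all $t\ge1$.*

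*(i) If $G$ has no cycles, then $\nu(p_t)\ge\mu(p_t)\ge1/C$.*

*(ii) If $G$ has no empty rules and has unary width $k$, then $L(p_t)\le Ct^{k-1}$ and $\nu(p_t)\ge\mu(p_t)\ge t^{-(k-1)}/C$.*

*(iii) For arbitrary $G$, we have $\ell(p_t)\le\kappa^{t+1}$, $\nu(p_t)\ge\kappa^{-t-1}/2$ and $\mu(p_t)\ge2^{-C^t}$.*

*Proof.* By Lemma 1, it suffices to bound $L(p_t)$ and $\ell(p_t)$.

(i) Without cycles every tree is reduced. We apply Lemma 2 with $R_0=R$ and $\Lambda=s$.

(ii) Fix a strongly connected component $K_0$ of the unary rules. Let $\tau(j,t)$ be the maximum of $\tau_{p_t}(K)$ over the subsets $K\subseteq K_0$ of size $j$. Then $\tau(0,t)=0$ and $\tau(j,0)\le\tau_{p_0}(K_0)$. Lemma 4 gives
$$\tau(j,t+1)\le\tau(j,t)+\tau(j-1,t+1).$$
By Pascal's rule, $\tau(j,t)\le\binom{t+j-1}{j-1}\tau_{p_0}(K_0)$ for $j\geq1$. A closed path stays within one component, so summing over components yields
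$$\tau_{p_t}(N)\le\binom{t+k-1}{k-1}\tau_{p_0}(N)\le n\kappa\binom{t+k-1}{k-1}.\tag{9}$$

Without empty rules, a derivation of $w$ has fewer than $2|w|$ applications of non-unary rules. By Lemma 2, a derivation from any nonterminal under $p_t$ has on average at most $(1+2rW)^n$ such applications. Each $N$-chain ends in exactly one of them. By (7), the expected number of nodes in a chain, given everything generated before it, is at most $\tau_{p_t}(N)$. Hence $L(p_t)\le(1+2rW)^n\tau_{p_t}(N)$, and we apply (9).

(iii) Each sentence $w$ of the corpus has $p_t(w)\ge p_t(\mathcal C)\ge1/\kappa$. The posterior probability (2) of a derivation $d$ is thus at most $\kappa p_t(d)$. By (5), $\ell(p_{t+1})\le\kappa\ell(p_t)$.

Finally, Lemmas 2 and 3 with $R_0=R$ bound $L(p_{t+1})$ by a fixed polynomial in $L(p_t)$. So $2L(p_{t+1})\le(2L(p_t))^{C_0}$ for a constant $C_0$, and $2L(p_t)\le(2\kappa)^{C_0^t}$. ■

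## 6 Optimality

We now show that the orders of decay in Theorem 1 are attained. In each example the EM step has a closed form. Primes denote values after one step.

### 6.1 Grammars without empty rules

**Theorem 2** *For each $k\ge2$ there are a CFG without empty rules and of unary width $k$, a corpus of one sentence, and constants $\kappa,C$, with the following property. For every sufficiently large $t$ there is a $\kappa$-bounded $p_0$ such that $p_t$ is within distance $Ct^{-(k-1)}$ of a PCFG $q$ with $Z(q)=0$.*

The grammar has $k-1$ unary cycles through one nonterminal. We let EM work on these cycles one after another, so that their effects multiply.

*Proof.* Let $u=(\mathtt{ab})^k$ and $\beta_j=(\mathtt{ab})^j(DD)^{k-j}$. The sentence is $uu\mathtt c$, and the rules are
$$\begin{aligned}
&S\to X_kY,\qquad X_k\to\mathtt c,\qquad D\to\mathtt a\mid\mathtt b,\\
&X_k\to X_j,\qquad X_j\to X_k&&(1\le j<k),\\
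&X_j\to\beta_j,\qquad Y\to\beta_jX_j&&(1\le j\le k).
\end{aligned}$$
Every parse uses the two rules for $D$ equally often. We give both probability $1/2$, and EM preserves this. Thus $\beta_j$ derives $u$ with probability $4^{j-k}$.

A parse has two chains of symbols $X_j$. The first starts at $X_k$ and ends with some rule $X_i\to\beta_i$. The second starts after some rule $Y\to\beta_lX_l$ and ends with $X_k\to\mathtt c$. Each contains a sequence of excursions $X_k\Rightarrow X_j\Rightarrow X_k$. Under the posterior, $i$, $l$ and the two sequences are independent.

*The EM step.* A state consists of numbers $m_1,\dots,m_{k-1}\ge0$ and a positive probability vector $(\phi_1,\dots,\phi_k)$. It represents the PCFG obtained by normalizing the counts
$$\begin{aligned}
&c(X_k\to X_j)=c(X_j\to X_k)=m_j+\phi_j,\\
&c(X_j\to\beta_j)=c(Y\to\beta_jX_j)=\phi_j,\qquad c(X_k\to\mathtt c)=1.
\end{aligned}\tag{10}$$
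The total count of $X_k$ is $g=2+\sum_jm_j$. For $j<k$ put $h_j=\phi_j^2/(m_j+2\phi_j)$, and let $h=\sum_jh_j$. Note that $h_j\le\phi_j/2$, so $h\le1/2$.

In this PCFG an excursion through $X_j$ has probability
$$x_j=\frac{(m_j+\phi_j)^2}{g(m_j+2\phi_j)}=\frac{m_j+h_j}{g},$$
and $1-\sum_jx_j=(2-h)/g$. The two chains together contain on average $2x_jg/(2-h)$ such excursions. The indices $i$ and $l$ have the same posterior distribution $\phi'$, given below. The new counts thus again have the form (10), with
$$m_j'=\frac{m_j+h_j}{1-h/2},\qquad g'=\frac g{1-h/2},\qquad \phi_j'\propto4^j\phi_j\,\omega_j.\tag{11}$$
Here $\omega_k=1$, and $\omega_j=(m_j+\phi_j)/(m_j+2\phi_j)\in[\frac12,1]$ for $j<k$. In particular, $g$ and the $m_j$ never decrease, and
$$\frac{m_j'}{g'}=\frac{m_j}g+\frac{h_j}g,\qquad \frac1g-\frac1{g'}=\frac h{2g}.\tag{12}$$
Each step multiplies $\rho_j=\phi_{j+1}/\phi_j$ by a factor between 2 and 8.

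*The starting point.* Fix an integer $T\ge1$. Let $t_0=0$ and $t_j=4t_{j-1}+T+1$. Start with $m_j=0$ and $\rho_j=2^{-4t_j}$ for $j<k$.

Initially each $X_j$ chooses a non-unary rule with probability at least $1/2$, and the sentence has probability at least $16^{-k}$. So $p_0$ is $\kappa$-bounded for some $\kappa$ independent of $T$. At time $t$ we have
$$2^{t-4t_j}\le\rho_j(t)\le2^{3t-4t_j},\qquad 2\le g(t)\le2^{t+1}.\tag{13}$$

*The phases.* Fix $j<k$ and write $g_*=g(t_{j-1})$. By (12),
$$\frac{m_j(t)}{g(t)}=\sum_{a<t}\frac{h_j(a)}{g(a)}.$$
The terms with $a\ge t_{j-1}$ sum to at most $2/g_*$, by the second equation in (12). Earlier terms occur only for $j\ge2$, and each is at most $\phi_j(a)/4\le\rho_{j-1}(a)/4$. By (13), they sum to at most $2^{-t_{j-1}}/28\le1/g_*$. Therefore
$$m_j(t)\le3g(t)/g_*\quad\text{for all }t.\tag{14}$$

Phase $j$ consists of the $T$ times $t$ with $4t_{j-1}<t<t_j$. At these times, (13) gives $\rho_i\ge2$ for $i<j$ and $\rho_i\le1/2$ for $i\ge j$. Hence $\phi_j\ge1/3$. Since $g\ge g_*$, (14) gives $m_j+2\phi_j\le5g/g_*$, and so $h_j\ge g_*/(45g)$. Each step of the phase thus increases $g$ by at least $gh/2\ge g_*/90$. We conclude that $g(t_j)\ge(T/90)\,g(t_{j-1})$, and
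$$g(t_{k-1})\ge2(T/90)^{k-1}.\tag{15}$$
Also, $m_j\ge1/6$ after phase $j$, since $m_j'\ge m_j+h_j\ge\phi_j/2$.

*The nearby grammar.* Let $t\ge5t_{k-1}$. By (13), $\phi_j(t)\le2^{-t_{k-1}}$ for $j<k$, and so
$$p_t(X_j\to\beta_j)\le6\cdot2^{-t_{k-1}}\le12/g(t_{k-1}).$$
The non-unary rules for $X_k$ have total probability at most $2/g(t_{k-1})$. Obtain $q$ by moving, for every $X_j$ with $j\le k$, the probability of its non-unary rules to a unary rule. Then $Z(q)=0$ and $\|p_t-q\|\le12/g(t_{k-1})$.

Since $5t_{k-1}\le4^kT$, we may take $T=\lfloor t/4^k\rfloor$, and (15) proves the theorem. ■

### 6.2 Grammars with empty rules

With empty rules, a nonterminal inside a cycle can produce a terminal, while its rule probabilities are determined mainly by a use elsewhere in which it produces nothing. Both examples below exploit this.

**Theorem 3** *There are a CFG with nine rules, a corpus of one sentence, and constants $\kappa$ and $\lambda<1$, with the following property. For every sufficiently large $t$ there is a $\kappa$-bounded $p_0$ such that $p_t$ is within distance $\lambda^t$ of a PCFG $q$ with $Z(q)=0$.*

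*Proof.* The sentence is $\mathtt b^4\mathtt{ac}$, and the rules are
$$S\to D^8\mathtt{ac}E\mid\mathtt b^4A\mid\mathtt b^4\mathtt aA,\qquad A\to EA\mid\mathtt c,\qquad E\to\mathtt a\mid\varepsilon,\qquad D\to\mathtt b\mid\varepsilon.$$
The three rules for $S$ require, respectively, that $E$ derive $\varepsilon$, that $A$ derive $\mathtt{ac}$, and that $A$ derive $\mathtt c$. As before, the rules for $D$ keep probability $1/2$. Thus $D^8$ derives $\mathtt b^4$ with probability $1/y$, where $y=128/35$.

*The EM step.* Scale the counts so that the rules for $S$ have counts $1,\theta,\pi$. A state is a triple $(\theta,\pi,g)$ with $\theta,\pi>0$ and $g\ge1$. In this state $A$ has count $v=(2\theta+\pi)g$, of which $m=v-\theta-\pi$ belongs to $A\to EA$. Nonterminal $E$ has count $1+m$, of which $\theta$ belongs to $E\to\mathtt a$. Put
$$\eta=\frac\theta{1+m},\qquad z=\frac m{1+m},\qquad P=\frac{\theta+\pi}{\theta+\pi+\theta z}\ge\frac12.$$

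In the corresponding PCFG, the cycle $A\Rightarrow EA\Rightarrow A$ has probability $x=(1-\eta)m/v$, so $1-x=(\theta+\pi+\theta z)/v$. Summing geometric series, we find that $A$ derives $\mathtt c$ with probability $P$, and $\mathtt{ac}$ with probability $P(1-P)$. The conditional expected numbers of nodes labeled $A$ are $1/(1-x)$ and $2/(1-x)$. Hence the next state is
$$\theta'=\frac{yP(1-P)}{1-\eta}\,\theta,\qquad \pi'=\frac{yP}{1-\eta}\,\pi,\qquad g'=\frac{2\theta+\pi}{\theta+\pi+\theta z}\,g.\tag{16}$$
In every state, $g'\ge g$ and $\pi'\ge y\pi/2\ge\sqrt2\,\pi$.

*Growth of $g$.* Use the coordinates $v$, $\theta$ and $\rho=\pi/\theta$. For $v\ge1$, the quantities $\theta'/\theta$, $\rho'/\rho$, $g'/g$ and $v'$ extend continuously to $\theta=\rho=0$. There $z=v/(1+v)$, and
$$\frac{\theta'}\theta\le\frac y4<1,\qquad \frac{\rho'}\rho=1+\frac1z\le3,\qquad \frac{g'}g=\frac2{1+z}>1,\qquad v'=\psi(v),$$
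where
$$\psi(v)=\frac{2yv^2(1+v)^2}{(1+2v)^3}.$$
The logarithmic derivative of $\psi$ is $2(1+v+v^2)/(v(1+v)(1+2v))$, so $\psi$ is increasing. Moreover $\psi(1)=8y/27>1$, and $\psi(v)/v\to y/4<1$ as $v\to\infty$. For some $V$, therefore, $\psi$ maps $[1,V]$ into its interior.

By compactness there are $\zeta\in(0,\frac13]$ and $\sigma>1$ such that $v\in[1,V]$ and $\theta,\rho\le\zeta$ imply
$$v'\in[1,V],\qquad\theta'\le\theta,\qquad\rho'\le4\rho,\qquad g'\ge\sigma g.\tag{17}$$

*The nearby grammar.* Let $T=\lfloor t/6\rfloor$, and start from $v=1$, $\theta=\zeta$, $\rho=\zeta4^{-T}$. Then $g\ge1$, $p_0(A\to\mathtt c)\ge\zeta$, and the sentence has probability at least $1/(3y)$. So $p_0$ is $\kappa$-bounded for some $\kappa$ independent of $T$.

The first $T$ steps satisfy (17), so $g(t)\ge g(T)\ge\sigma^T$. Also $\pi(t)\ge2^{t/2}\zeta^24^{-T}\ge\zeta^22^T$. Under $p_t$, the first rule for $S$ has probability at most $1/\pi(t)$, and $A\to\mathtt c$ has probability at most $1/g(t)$. Moving these two exponentially small probabilities to other rules gives a PCFG $q$ with $Z(q)=0$. ■

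By Lemma 1, Theorems 2 and 3 also show that $\ell(p_t)$ can be of order $t^{k-1}$ and $2^{\Omega(t)}$, respectively. Appendix A shows that exponential growth of $\ell(p_t)$ does not require a starting point that depends on $t$. Our last example in this section needs no choice of starting point at all.

**Theorem 4** *Consider the corpus with the single sentence $\mathtt{ab}$ and the rules*
$$S\to A\mathtt bE\mid\mathtt{ab}E,\qquad A\to AA\mid E,\qquad E\to\mathtt a\mid\varepsilon.$$
*For every positive $p_0$, all EM steps are defined, and there is $C>0$ such that $\mu(p_t)\le2^{-C(3/2)^t}$ for all sufficiently large $t$.*

*Proof.* Write
$$p(A\to AA)=\frac{1-\delta}2,\qquad p(E\to\mathtt a)=\eta,\qquad o=\frac{p(S\to A\mathtt bE)}{p(S\to\mathtt{ab}E)}.$$
Let $x=(1-\delta^2)(1-\eta)/4$ and $\gamma=\sqrt{1-4x}$. Then $\eta\le\gamma^2<1$.

A derivation of $\mathtt a$ from $A$ with $j$ applications of $A\to AA$ is a binary tree with one of its $j+1$ leaves marked. There are $\binom{2j}j$ of these, each of probability $\frac{1+\delta}2\eta x^j$. Since $\sum_j\binom{2j}jx^j=1/\gamma$, nonterminal $A$ derives $\mathtt a$ with probability $(1+\delta)\eta/(2\gamma)\le\sqrt\eta$. The conditional mean of $j$ is $\bar\jmath=2x/(1-4x)$, which is finite.

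The new probability of $A\to AA$ is $\bar\jmath/(2\bar\jmath+1)$, and $2\bar\jmath+1=1/\gamma^2$. Let $\theta=o'/(1+o')$ be the posterior probability of the first rule for $S$. The final $E$ always derives $\varepsilon$, so
$$\begin{aligned}
&1-\delta'=(1-\delta^2)(1-\eta),\qquad o'\le o\sqrt\eta,\\
&\eta'=\frac\theta{1+\theta(\bar\jmath+1)}\le\min\{\tfrac12,o'\}.
\end{aligned}\tag{18}$$
For $t\ge1$ it follows that $0<\delta_t<1$, $o_{t+1}\le o_t/\sqrt2$ and $o_{t+1}\le o_t^{3/2}$. In particular, $o_t$ and $\eta_t$ tend to zero.

Consider the times from which on $\eta_t\le1/10$. While $\delta\ge1/4$, each step multiplies $1-\delta$ by $(1+\delta)(1-\eta)\ge9/8$, which cannot go on forever. Once $\delta<1/4$, we have $\delta'\le\delta^2+\eta\le\delta/4+\eta<1/4$. Hence $\delta_t\to0$.

Put $z_t=\delta_t+\sqrt{o_t}$. Then $z_t\to0$, and for large $t$,
$$z_{t+1}\le\delta_t^2+o_t+o_t^{3/4}\le2z_t^{3/2}.$$
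Thus $4z_{t+1}\le(4z_t)^{3/2}$, and so $\delta_t\le2^{-C(3/2)^t}$ for some $C>0$ and all large $t$.

If we raise the probability of $A\to AA$ to any $a>1/2$, rewriting from $A$ terminates with probability $(1-a)/a<1$. Since $A$ is reached with positive probability, the resulting PCFG is inconsistent. Therefore $\mu(p_t)\le\delta_t/2$. ■

From uniform rule probabilities, eight iterations already bring the probability of $A\to AA$ within $10^{-16}$ of the threshold $1/2$. Note that $A$ becomes rare in this example, so the nearest inconsistent grammars lose little mass. Theorem 1(iii) shows that half of the mass can never be lost at doubly exponentially small distance.

## 7 Conclusions

We have determined the worst-case orders at which EM can approach inconsistency. Nederhof and Satta showed that unary and empty rules make no difference to the consistency of an individual iterate. They do make a difference to its margin. The margin is bounded below in the absence of cycles, unary cycles allow polynomial decay, and empty rules allow doubly exponential decay. The rule probabilities of the $t$-th iterate can thus be perturbed by $2^{-b}$ without loss of consistency for some $b=O(\log t)$ if there are no empty rules, whereas in general $b$ must be exponential in $t$.

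Two questions remain open. We do not know whether the rates of Theorems 2 and 3 can be sustained along a single infinite run, for general $k$ in the first case. Nor have we determined the best constants in the exponents of Theorem 1(iii).

## A Exponential growth along a single run

**Theorem 5** *There are a CFG with seven rules, a corpus, and a nonempty open set of positive starting points from each of which $\ell(p_t)=\Theta((12/11)^{t/2})$.*

*Proof.* The rules are
$$S\to\mathtt cA\mid\mathtt cDD,\qquad A\to AA\mid\mathtt a\mid\varepsilon,\qquad D\to\mathtt a\mid\mathtt b.$$
The corpus has 24 copies of $\mathtt c$, 24 of $\mathtt{caa}$ and 97 of $\mathtt{cbb}$. Put $y=121/24$.

For positive $p$, let $x=p(A\to AA)\,p(A\to\varepsilon)$ and $\gamma=\sqrt{1-4x}>0$. The generating function of binary trees by internal nodes is $2/(1+\gamma)$. With two leaves marked it is $x/\gamma^3$. Hence $A$ derives $\mathtt{aa}$ with probability $p(A\to AA)\,p(A\to\mathtt a)^2/\gamma^3$. By logarithmic differentiation, the expected length of a derivation from $A$ is $1/\gamma$ given yield $\varepsilon$, and $3/\gamma^2$ given yield $\mathtt{aa}$.

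Let $\theta$ be the conditional probability that a parse of $\mathtt{caa}$ begins with $S\to\mathtt cA$, and let $u=\theta/\gamma$. Multiply all counts by $145/24$. The rules for $S$ then have counts $1+\theta$ and $y-\theta$, and the new probability of $D\to\mathtt a$ is $(1-\theta)/(y-\theta)$. Nonterminal $A$ has count $v=(1+3u)/\gamma$, and its three rules have counts
$$\frac{v-1-\theta}2,\qquad2\theta,\qquad\frac{v+1-3\theta}2.$$
Substituting these values, we obtain
$$\gamma'=\frac{\gamma\sqrt Q}{1+3u},\qquad \frac{\theta'}{1-\theta'}=\gamma'J,\qquad u'=\frac J{1+\gamma'J},\tag{19}$$
where $\theta=u\gamma$ and
$$\begin{aligned}
Q&=4u(1+3u)+(1+\theta)(1-3\theta),\\
J&=\frac{(1+\theta)(y-\theta)}{(1-\theta)^2}\left(1-\frac{(1+\theta)\gamma}{1+3u}\right)\frac{2u^2(1+3u)^2}{Q^2}.
\end{aligned}$$

These formulas define an analytic map $(u,\gamma)\mapsto(u',\gamma')$ in a neighborhood of $(1/3,0)$. On the invariant line $\gamma=0$ it reads $u'=(y/8)(1-1/Q)^2$, with $Q=1+4u+12u^2$. At $u=1/3$ we have $Q=11/3$, $u'=1/3$ and $du'/du=9/11$. Thus $(1/3,0)$ is a fixed point, and the Jacobian there is triangular with eigenvalues $9/11$ and $\sqrt{11/12}$.

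All orbits that start sufficiently close to this point therefore converge to it geometrically. Along those with $\gamma_0>0$, the ratio $\gamma_{t+1}/\gamma_t$ converges geometrically to $\sqrt{11/12}$, so $\gamma_t=\Theta((11/12)^{t/2})$. By (5),
$$\ell(p_{t+1})=\frac{24}{145}\cdot\frac{1+3u_t}{\gamma_t}+O(1),$$
which has the stated order.

It remains to see that such starting points exist. Choose positive probabilities for $A$ that make $\gamma$ small, and any positive probabilities for $D$. Then choose $p_0(S\to\mathtt cA)$ so that $\theta=\gamma/3$. By continuity, all nearby starting points qualify as well. ■
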